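# Covariate Selection at No Asymptotic Cost: Minimax Rates and a Sharp Dimension Threshold for Multivariate Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate selection in causal inference aims at the accuracy of an oracle who knows which covariates are confounders and which are instruments. Existing methods imitate the oracle only under minimum signal conditions, while methods with uniform guarantees keep the instruments. This paper shows that, for the effect function of a $q$-dimensional continuous treatment, oracle accuracy can be attained uniformly, and determines when. The treatments and $p$ covariates are jointly Gaussian with unknown covariance. There are at most $s\le\log p$ confounders and any number of instruments and outcome predictors, and the outcome regression has no assumed form. For a $\beta$-smooth effect function, the minimax root mean squared error is, up to a factor $n^{o(1)}$,

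$$n^{-\beta/(\bar\kappa\beta+q)}+\Big(\frac{s\log p}{n}\Big)^{1/\bar\kappa},\qquad \bar\kappa=\max\Big\{2,\frac1{1-\rho^2}\Big\},$$

where $\rho$ bounds the first canonical correlation between the treatments and the confounders alone. The first term is the oracle's rate. Let $s=n^{o(1)}$ and $\log p=n^{\gamma+o(1)}$. If $\gamma<q/(\bar\kappa\beta+q)$, then $n+o(n)$ observations suffice to match the oracle's minimax risk with $n$, including its constant. Above this threshold every estimator loses a power of $n$. The upper bounds use signed weights that balance two covariate sets separately and avoid the heavy tails caused by balancing their union.

**Keywords**: canonical correlation; causal effect; covariate selection; minimax rate; multivariate continuous treatments; oracle inequality

## 1 Introduction

Causal effects can be estimated from observational data only after adjustment for confounding. With many pretreatment variables, the analyst must decide what to adjust for. The covariates are customarily sorted into four groups:

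1. Instruments, which act on the outcome only through the treatment;
2. Confounders, which act on both;
3. Outcome predictors, which act on the outcome alone;
4. Spurious variables, which act on neither.

Omitting a confounder causes bias, whereas omitting a known instrument improves efficiency (Hahn, 2004; Rotnitzky and Smucler, 2020). The natural benchmark is therefore an oracle who is told the groups.

Several procedures aim at this benchmark. For a binary treatment, Shortreed and Ertefaie (2017) introduced the outcome-adaptive lasso, and Tang et al. (2023) treated ultra-high dimensional covariates. For multivariate continuous treatments, Chen and Zhou (2023) combined two screening steps with an adaptive lasso in a Gaussian linear treatment model. Their theory concerns recovery of a low-dimensional target set under a minimum signal condition, and does not bound the error of the causal estimate. Guarantees obtained through set recovery are typically not uniform, because weak confounders can be missed (Leeb and Pötscher, 2005). Procedures with uniform guarantees, such as that of Belloni et al. (2014), retain the instruments. Moosavi et al. (2023) and Tang et al. (2023) discuss this dilemma.

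For continuous treatments and a given adjustment set, rates and estimator selection are studied by Díaz and van der Laan (2013), Kennedy et al. (2017), Bonvini and Kennedy (2022) and Kim and Wang (2026). The last paper proves minimax rates and an oracle inequality when the generalized propensity score given all covariates is bounded below. That condition fails in a Gaussian model. For binary treatments, weak overlap is known to slow the rate (Khan and Tamer, 2010; Mou et al., 2023; Dorn, 2025), and strict overlap for all covariates is very restrictive in high dimensions (D'Amour et al., 2021). These rates depend on the overlap of a fixed adjustment set. They leave open whether the better overlap of an unknown confounder set can be exploited.

This paper answers that question in the Gaussian setting of Chen and Zhou (2023), with three findings.

- The variance inflation factor $1/(1-\rho^2)$, a constant factor in linear regression, enters the *exponent* of the oracle's rate. Excluding instruments can therefore gain a power of $n$.
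- This gain is available uniformly, without faithfulness, a minimum signal, or sparsity of either the treatment or the outcome regression.
- Not knowing the groups has an explicit minimax cost. It is negligible below a sharp threshold in $\log p$ and dominant above it.

The proposed method, paired balancing selection (PBS), uses several classical ideas. The weights come from alternating conditional expectations (Breiman and Friedman, 1985; Bickel et al., 1991). The comparison of covariate sets is modeled on Goldenshluger and Lepski (2011). Estimators are compared in pairs by medians of means, in the spirit of Lugosi and Mendelson (2020). The new step is to compare two sets through a weight that is valid if *either* set contains the outcome's covariates, and whose moments are controlled by the two sets separately.

Section 2 gives the notation and assumptions, and Section 3 describes PBS. Section 4 states the results, Section 5 evaluates them in an example, and Section 6 concludes. All proofs are in the Appendix.

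## 2 Notation and Assumptions

The data are $n$ independent copies of $(Y,T,X)$, with treatment $T\in\mathbb R^q$ and covariates $X\in\mathbb R^p$, where $q$ is fixed and $p\ge3$. The potential outcomes are $Y(t)$. The target is the causal effect function $\mu(t)=\mathbb E\,Y(t)$ on $\mathcal T=[-1,1]^q$. Let $\nu$ be the uniform density on $\mathcal T$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$.

**Assumption 1 (Ignorability):** $Y(t)\perp T\mid X$ for every $t$.

**Assumption 2 (Positivity):** The conditional density $f(t\mid X)$ is positive on $\mathcal T$.

**Assumption 3 (SUTVA):** Units do not interfere, and $Y=Y(T)$.

These give $\mu(t)=\mathbb E\,m(t,X)$, where $m(t,x)=\mathbb E(Y\mid T=t,X=x)$.

**Assumption 4 (Few confounders):** For a given $s\ge1$, there is an unknown partition $\{1,\dots,p\}=C\cup I\cup P$ such that $|C|\le s$, the function $m(t,x)$ does not depend on $x_I$, and $X_P\perp(T,X_I)\mid X_C$.

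Spurious variables are counted in $I$. When $P$ is empty, Assumption 4 says only that $m$ involves at most $s$ covariates, which may be correlated with all the others. It also covers four independent groups with any number of instruments and outcome predictors.

For a set $A$ of covariates, define the stabilized weight and the conditional expectation operator

$$w_A=\frac{f(T)}{f(T\mid X_A)},\qquad E_A=\mathbb E(\,\cdot\mid T,X_A).$$

Given $T=t$, the weight $w_A$ is the density of the marginal law of $X_A$ relative to its conditional law. Hence

$$\mathbb E\{w_A\,g(T,X_A)\mid T=t\}=\mathbb E\,g(t,X_A),\qquad E_Bw_A=w_B\quad\text{for }B\subseteq A. \tag{1}$$

When $(T,X)$ is Gaussian, let $\rho_A$ be the first canonical correlation between $T$ and $X_A$. The variance inflation factor of $A$ is

$$\kappa_A=\frac1{1-\rho_A^2}=\max_b\frac{\operatorname{Var}(b'T)}{\operatorname{Var}(b'T\mid X_A)}=\max_u\frac{\operatorname{Var}(u'X_A)}{\operatorname{Var}(u'X_A\mid T)}, \tag{2}$$

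with $\kappa_\emptyset=1$. Write $\|Z\|_{r,t}=\{\mathbb E(|Z|^r\mid T=t)\}^{1/r}$ and $r^*=r/(r-1)$. Statements about $t$ hold for almost every $t\in\mathcal T$.

## 3 Paired Balancing Selection for Multivariate Continuous Treatments

The sample is split into a validation part of size $N$ and a training part of size at least $N$. The training part supplies $M$ candidate estimators $\hat\mu_1,\dots,\hat\mu_M\in L^2(\nu)$. They are arbitrary. A typical choice is one estimator for every set of at most $s$ covariates and every value of a tuning parameter. PBS first finds a covariate set with which the candidates can be compared reliably, and then chooses a candidate.

### 3.1 Paired balancing weights

Two sets $A$ and $B$ could be compared through $w_{A\cup B}$. However, $\kappa_{A\cup B}$ can be much larger than both $\kappa_A$ and $\kappa_B$, so this would bring back the cost of the instruments. Instead define

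$$w_{AB}=u_{AB}+u_{BA},\qquad u_{AB}=\tfrac12w_{A\cap B}+\sum_{l=0}^\infty(1-E_B)(E_AE_B)^lw_A. \tag{3}$$

Then $w_{AB}=w_{BA}$ and $w_{AA}=w_A$. Lemma 2 shows that

$$E_Aw_{AB}=w_A,\qquad E_Bw_{AB}=w_B, \tag{4}$$

and that $w_{AB}$ has every conditional moment that $w_A$ and $w_B$ both have. Thus $w_{AB}$ balances all functions of $X_A$ and all functions of $X_B$, but not their interactions. It may be negative.

If the law of $(T,X)$ is unknown and Gaussian, then $f$, $w_{AB}$ and $\kappa_A$ are computed under $N(0,\hat\Sigma)$, where $\hat\Sigma$ is the second moment matrix of $(T,X)$ in the training part. The results are denoted $\hat f$, $\hat w_{AB}$ and $\hat\kappa_A$. Only submatrices of order at most $q+2s$ are needed, and each $(E_AE_B)^lw_A$ is a ratio of Gaussian densities.

### 3.2 Comparison statistics

Remove duplicate candidates, and stop if only one remains. Let $\mathcal H$ consist of the unit vectors

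$$h_{jl}=\frac{\hat\mu_j-\hat\mu_l}{\|\hat\mu_j-\hat\mu_l\|},\qquad j\ne l.$$

The ranking of the candidates depends on $\mu$ only through the numbers $\theta(h)=\langle h,\mu\rangle$, $h\in\mathcal H$. For $\delta\in(0,1)$, put

$$\lambda=s^2+s\log p+\log(M/\delta),\qquad \tau=\lambda/N.$$

Let $G$ be the smallest odd integer with $G\ge48\lambda$, so that $G\le50\lambda$. Form $G$ disjoint validation blocks of size $\lfloor N/G\rfloor$. For $|A\cup B|\le2s$, let $\hat\theta_{AB}(h)$ be the median of the block averages of

$$\xi_{AB}(h)=\frac{\nu(T)}{f(T)}\,h(T)\,w_{AB}\,Y. \tag{5}$$

In the unknown Gaussian case, $\hat f$ and $\hat w_{AB}$ are used in (5), and the variable is written $\hat\xi_{AB}(h)$. Let $|\cdot|_\infty$ denote the maximum norm over $\mathcal H$.

### 3.3 Covariate selection

Each set $A$ receives a noise level $e_A\ge0$, specified in Section 4. The selected set $\hat A$ minimizes, over $|A|\le s$,

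$$\operatorname{crit}(A)=\max_{U\supseteq A,\ |U|\le2s}\ \min_{D\subseteq U}\ \max_{B\subseteq U}\Big\{|\hat\theta_{DB}-\hat\theta_{AA}|_\infty+e_D-e_B\Big\}. \tag{6}$$

The criterion is small when every enlargement $U$ of $A$ contains a set $D$ of low noise level whose paired estimates all agree with the estimate from $A$.

### 3.4 Causal effect estimation

The final estimator is $\hat\mu=\hat\mu_{\hat j}$, where

$$\hat j\in\arg\min_j\max_{l\ne j}\hat\Gamma_{jl},\qquad \hat\Gamma_{jl}=\frac{\|\hat\mu_j\|^2-\|\hat\mu_l\|^2}{\|\hat\mu_j-\hat\mu_l\|}-2\hat\theta_{\hat A\hat A}(h_{jl}). \tag{7}$$

**Algorithm 1 (PBS)**

1. On the training part, fit the candidates and, if needed, $\hat\Sigma$.
2. Compute the paired weights (3) and the noise levels.
3. On the validation part, compute the medians of means of (5).
4. Select $\hat A$ by (6) and output $\hat\mu$ by (7).

## 4 Large Sample Properties

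Assumptions 1–4 hold throughout. The first three theorems also use the following conditions, with a constant $K\ge1$.

(A1) $(T,X)\sim N(0,\Sigma)$, with $\Sigma$ unknown and nonsingular. For every $|U|\le2s$, the covariance matrix $\Sigma_U$ of $(T,X_U)$ has eigenvalues in $[1/K,K]$.

(A2) $\|Y\|_{k,t}\le Kk$ for all $k\ge1$.

Condition (A1) implies a Gaussian linear treatment model, whose coefficient matrix may be dense. The variance inflation factor of the full covariate vector may be unbounded. Condition (A2) asks for sub-exponential outcomes and places no smoothness on $m$.

Some nondegeneracy as in (A1) is necessary. Take $T=X_1+X_2+\sigma Z$, with independent standard normal $X_1,X_2,Z$, and add standard normal noise to the outcome. The regressions $\sin X_2$ and $\sin(T-X_1)$ each have one confounder and $\kappa_C<2$. They have different effect functions, but become indistinguishable as $\sigma\to0$.

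**Theorem 1** (Oracle inequality). *Assume (A1) and (A2), and fix $\eta\in(0,1]$. There are $c_0,L_0>0$, depending only on $(q,K,\eta)$, with the following property. If $\tau\le c_0$, then PBS with*

$$e_A=L_0\,\tau^{1/\max(2,\ \hat\kappa_A+3\eta/4)}$$

*satisfies, with probability at least $1-\delta$,*

$$\|\hat\mu-\mu\|\le\min_{j\le M}\|\hat\mu_j-\mu\|+24L_0\,\tau^{1/\max(2,\ \kappa_C+\eta)}. \tag{8}$$

The leading constant is one, and the exponent involves only the unknown confounders. The theorem does not claim that $\hat A=C$. No procedure could guarantee that, since confounders may be arbitrarily weak.

Next fix $\beta>0$, $\kappa>1$ and $K\ge6\kappa$. Let $\mathcal F(C,I,P)$ be the set of laws that satisfy Assumption 4 with the given partition, satisfy (A1) and (A2), have $\kappa_C\le\kappa$, and have $\mu$ in the unit Hölder ball of order $\beta$ on $\mathcal T$. The minimax risks with and without knowledge of the partition are

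$$R_n^{\rm or}=\max_{(C,I,P)}\ \inf_{\tilde\mu}\ \sup_{\mathcal F(C,I,P)}\big(\mathbb E\|\tilde\mu-\mu\|^2\big)^{1/2},$$

$$R_n=\inf_{\tilde\mu}\ \max_{(C,I,P)}\ \sup_{\mathcal F(C,I,P)}\big(\mathbb E\|\tilde\mu-\mu\|^2\big)^{1/2},$$

where $|C|\le s$ and $\tilde\mu$ uses $n$ observations. Clearly $R_n\ge R_n^{\rm or}$. Put

$$\bar\kappa=\max(2,\kappa),\qquad a_n=n^{-\beta/(\bar\kappa\beta+q)},\qquad b_n=(s\log p/n)^{1/\bar\kappa}.$$

**Theorem 2** (Minimax rates). *Suppose $s\le\log p$ and $s\log p\le n$. For every $\zeta>0$ there are $c,L>0$, depending only on $(q,K,\beta,\kappa,\zeta)$, such that*

*(i) $\ c\,a_n\le R_n^{\rm or}\le Ln^\zeta(a_n+s/\sqrt n)$;*

*(ii) $\ c\,(a_n+b_n)\le R_n\le Ln^\zeta(a_n+b_n)$.*

*The lower bound in (i) holds for every fixed, known $\Sigma$ that satisfies (A1) and has $\kappa_C=\kappa$. The upper bound in (ii) is attained by PBS without knowledge of $\kappa$, and with only an upper bound on $\beta$.*

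The oracle thus has the usual nonparametric rate when $\rho_C^2\le1/2$. Beyond that value, the variance inflation factor replaces the number 2 in $n^{-\beta/(2\beta+q)}$.

The lower bound $b_n$ holds even if $\mu$ is known to be one of two given functions. The exponent in (8) is therefore optimal up to $\eta$.

**Theorem 3** (Sharp threshold). *Let $s=n^{o(1)}$ and $s\le\log p=n^{\gamma+o(1)}$, with $0\le\gamma<1$. Set*

$$\gamma_0=\frac{q}{\bar\kappa\beta+q}.$$

*(i) If $\gamma<\gamma_0$, there is $N=o(n)$ such that, with the same $p$ and $s$ on both sides,*

$$R_{n+N}\le\{1+o(1)\}\,R_n^{\rm or}.$$

*(ii) If $\gamma>\gamma_0$, then $R_n/R_n^{\rm or}=n^{(\gamma-\gamma_0)/\bar\kappa+o(1)}$.*

Below the threshold, being told the role of every covariate has no first-order minimax value, although $p$ may be exponential in a power of $n$. This is compatible with the negative results for parametric targets. Selection costs as much as estimating a single number with high confidence. That cost matters for a finite-dimensional parameter, but can be negligible beside the error in a whole function.

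The oracle inequality does not depend on normality. Consider the condition

$$\|(E_AE_B-E_{A\cap B})g\|_{2,t}\le\varrho\,\|g\|_{2,t}\quad\text{for all }g\text{ and all }|A\cup B|\le2s. \tag{9}$$

It holds if the maximal correlation of $X_A$ and $X_B$ given $(T,X_{A\cap B})$ is at most $\varrho$. For example, it holds if the conditional joint law of $X_{A\setminus B}$ and $X_{B\setminus A}$ dominates $1-\varrho$ times the product of its marginals. The covariates may be discrete.

**Theorem 4** (General known designs). *Suppose that the law of $(T,X)$ is known, $f\ge1/K$ on $\mathcal T$, $\mathbb E(Y^2\mid T,X)\le K$, and (9) holds with $\varrho=1-1/K$. Suppose that $\tau\le1/50$ and that*

$$\pi_A=\inf_{1<r\le2}\ r^*\,\tau^{1/r^*}\operatorname*{ess\,sup}_{t\in\mathcal T}\|w_A\|_{r,t}$$

*is finite for all $|A|\le2s$. There is $L_0=L_0(K)$ such that PBS with $e_A=L_0\pi_A$ satisfies, with probability at least $1-\delta$,*

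$$\|\hat\mu-\mu\|\le\min_{j\le M}\|\hat\mu_j-\mu\|+24L_0\,\pi_C.$$

If $w_C$ has a bounded conditional second moment, the remainder is $O(\sqrt\tau)$, however large the weights of the other sets are.

## 5 An Example

Consider the simulation design of Chen and Zhou (2023). It has $q=2$, independent standard normal covariates, five confounders and five instruments. The treatment is

$$T=\mathbf B_C'X_C+\mathbf B_I'X_I+\epsilon,$$

where $\epsilon$ has unit variances and correlation $0.5$. The first treatment has coefficient one on all ten variables, and the second has coefficients in $\{0,1\}$.

Suppose the second treatment loads on equally many confounders and instruments. Then $\mathbf B_C'\mathbf B_C=\mathbf B_I'\mathbf B_I$. Calling this matrix $W$, we have

$$\operatorname{Var}(T)=2W+\operatorname{Var}(\epsilon),\qquad \operatorname{Var}(T\mid X_C)=W+\operatorname{Var}(\epsilon).$$

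Formula (2) gives $\kappa_C<2$. Taking $b=(1,0)'$ gives $\kappa_{C\cup I}\ge11$. For $\beta=2$ and fixed $s$, Theorem 2 yields the following worst-case rates over outcome models, up to $n^{o(1)}$.

| What is known | Rate |
|---|---|
| All ten variables may affect the outcome | no faster than $n^{-1/12}$ |
| Five are instruments, and they are identified | $n^{-1/3}$ |
| Five are instruments, the roles are unknown, and $\log p\le n^{1/3}$ | $n^{-1/3}$ |

These rates also cover confounders that covariance screening cannot detect. Suppose $X_1$ enters the outcome additively through $\cos X_1$. Its residual given the treatments and the other covariates is an odd function of $(T,X)$, so it is uncorrelated with $\cos X_1$. The population screening statistic of this confounder is then zero, while Theorem 1 applies unchanged.

## 6 Conclusion and Discussion

For causal effect functions, one need not choose between excluding instruments and having uniform risk guarantees. The minimax rate is governed by the canonical correlation of the confounders alone. For slowly growing $s$, the oracle's risk is attainable when $\log p$ grows with exponent below $q/(\bar\kappa\beta+q)$, and is not attainable above it.

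Several limitations remain.

- PBS searches over $p^{O(s)}$ sets, and its noise levels use a constant that depends on $K$. It is intended to establish what is statistically possible, and no numerical performance is claimed.
- The law of $(T,X)$ must be Gaussian or known.
- Theorem 2 determines exponents but not subpolynomial factors.
- The lower bound $b_n$ uses many instruments, and selection may be cheaper when the treatment model is sparse.
- The results concern estimation and do not provide confidence sets.

## Appendix

The positive constants $c$ and $L$ may change from line to line. They depend only on the fixed parameters of the theorem being proved, and never on $n$, $p$ or $s$.

### Proof of Theorem 1

The proof uses six lemmas. The first four also apply to non-Gaussian designs.

**Lemma 1.** *Let $U\supseteq C$ and $D=U\setminus I$. Then $\mathbb E(Y\mid T,X_U)=g(T,X_D)$ for a function $g$ with $\mathbb E\,g(t,X_D)=\mu(t)$. Moreover $w_D=w_C$, and $\kappa_D=\kappa_C$ in the Gaussian case.*

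*Proof.* Assumption 4 and weak union give $X_{P\setminus U}\perp(T,X_{U\cap I})\mid X_D$. The function $m$ depends on $x$ only through $(x_D,x_{P\setminus U})$. The first claim therefore holds with $g(t,X_D)=\mathbb E\{m(t,X)\mid X_D\}$.

Also $T\perp X_{U\cap P}\mid X_C$, so $f(T\mid X_D)=f(T\mid X_C)$. This and (2) give the other claims. ∎

**Lemma 2.** *Suppose (9) holds for the pairs $(A,B)$ and $(B,A)$ with $\varrho<1$. For $1<r<\infty$,*

$$\|u_{AB}\|_{r,t}\le\frac{3\max(r,r^*)}{1-\varrho}\,\|w_A\|_{r,t}.$$

*If $w_A$ and $w_B$ each have a finite conditional moment of some order above one, then (4) holds.*

*Proof.* Work under the conditional law given $T=t$. Put $S_l=(E_AE_B)^l-E_{A\cap B}$. Multiplying $E_{A\cap B}$ by $E_A$ or $E_B$, on either side, leaves it unchanged. Hence $S_l=S_1^l$ for $l\ge1$.

For every $l\ge0$, the norm of $S_l$ is thus at most $\varrho^l$ on $L^2$, and at most 2 on $L^1$ and $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^r$ is at most $2\varrho^{l\vartheta}$, where $\vartheta=2/\max(r,r^*)$.

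The $l$th term of the series (3) equals $(1-E_B)S_lw_A$, so its norm is at most $4\varrho^{l\vartheta}\|w_A\|_{r,t}$. The stated bound follows by summing, since $1-\varrho^\vartheta\ge\vartheta(1-\varrho)$ and $w_{A\cap B}=E_{A\cap B}w_A$.

Under the moment condition the series converges in $L^1$. The operator $E_B$ annihilates each term, so $E_Bu_{AB}=\frac12w_{A\cap B}$. Each $(E_AE_B)^lw_A$ is a function of $(T,X_A)$, so

$$E_Au_{AB}=\tfrac12w_{A\cap B}+\sum_{l\ge0}(S_l-S_{l+1})w_A=w_A-\tfrac12w_{A\cap B}.$$

These identities and their counterparts for $u_{BA}$ prove (4). ∎

**Lemma 3.** *Suppose that, for every $U\supseteq C$ with $|U|\le2s$, the set $D=U\setminus I$ satisfies*

$$e_D\le\varepsilon,\qquad|\hat\theta_{DB}-\theta|_\infty\le e_D+e_B\quad\text{for all }B\subseteq U. \tag{10}$$

*Then $\|\hat\mu-\mu\|\le\min_j\|\hat\mu_j-\mu\|+24\varepsilon$.*

*Proof.* Taking $U=C$ gives $|\hat\theta_{CC}-\theta|_\infty\le2\varepsilon$. Choosing $D=U\setminus I$ in (6) then gives $\operatorname{crit}(C)\le4\varepsilon$. Hence $\operatorname{crit}(\hat A)\le4\varepsilon$.

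Now take $U=\hat A\cup C$ and $D=U\setminus I$. Let $D'$ attain the minimum in (6) for $\hat A$ and this $U$. Evaluating the inner maximum at $B=D$ gives

$$|\hat\theta_{D'D}-\hat\theta_{\hat A\hat A}|_\infty\le4\varepsilon+e_D-e_{D'}.$$

Since $\hat\theta_{D'D}=\hat\theta_{DD'}$, condition (10) gives $|\hat\theta_{D'D}-\theta|_\infty\le e_D+e_{D'}$. The terms $e_{D'}$ cancel on adding, so $|\hat\theta_{\hat A\hat A}-\theta|_\infty\le6\varepsilon$.

Write $\ell_j=\|\hat\mu_j-\mu\|$. Each $\hat\Gamma_{jl}$ is now within $12\varepsilon$ of

$$\Gamma_{jl}=\frac{\ell_j^2-\ell_l^2}{\|\hat\mu_j-\hat\mu_l\|}.$$

If $j_0$ minimizes $\ell_j$, then $\max_l\hat\Gamma_{j_0l}\le12\varepsilon$. If $\hat j\ne j_0$, it follows that $\Gamma_{\hat jj_0}\le24\varepsilon$. Since $\|\hat\mu_{\hat j}-\hat\mu_{j_0}\|\le\ell_{\hat j}+\ell_{j_0}$, this gives $\ell_{\hat j}-\ell_{j_0}\le24\varepsilon$. ∎

The next lemma is a variant of a standard bound (Bubeck et al., 2013).

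**Lemma 4.** *Let $\xi=\xi_1+\xi_2$, where $\mathbb E|\xi_j|^{r_j}\le\sigma_j^{r_j}$ and $1<r_j\le2$. Take $N$ independent copies and an odd number $G\le N$ of blocks. With probability at least $1-e^{-G/8}$, the median of the block averages is within $46\sum_j\sigma_j(G/N)^{1/r_j^*}$ of $\mathbb E\xi$.*

*Proof.* For independent centered variables and $1\le r\le2$, one has $\mathbb E|\sum_iZ_i|^r\le2\sum_i\mathbb E|Z_i|^r$ (von Bahr and Esseen, 1965). Let $d\ge N/(2G)$ be the block size. By Markov's inequality, a block average of $\xi_j$ misses its mean by more than $32\sigma_jd^{-1/r_j^*}$ with probability at most $1/8$.

Each block therefore violates the stated bound with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-G/8}$. ∎

**Lemma 5.** *Under (A1), the following hold.*

*(a) Condition (9) holds with $\varrho=1-K^{-2}$.*

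*(b) If $|A|\le2s$ and $r^*\ge\kappa_A+\eta$, then $\|w_A\|_{r,t}\le L$.*

*(c) If $|U|\le2s$, $x\ge0$, and $\hat\Sigma$ uses $n'\ge(s^2+x)/c$ observations, then*

$$\mathbb P\Big\{\|\hat\Sigma_U-\Sigma_U\|_F>L\sqrt{(s^2+x)/n'}\Big\}\le e^{-x}.$$

*In addition, in any dimension:*

*(d) Let $F_j=N(a_j,V_j)$ for $j=0,1$, where $V_0$ has eigenvalues in $[1/K,K]$. Put $\omega=|a_1-a_0|+\|V_1-V_0\|_F$. For every $k\ge2$ there are $c,L$, depending only on $(k,K)$, such that $\omega\le c$ implies $\|dF_1/dF_0-1\|_{L^k(F_0)}\le L\omega$.*

*Proof.* (a) Given $(T,X_{A\cap B})$, the covariance of $(X_{A\setminus B},X_{B\setminus A})$ has eigenvalues in $[1/K,K]$. If $u'X_{A\setminus B}$ and $v'X_{B\setminus A}$ have conditional variance one and correlation $\rho$, then

$$2(1-\rho)\ge(|u|^2+|v|^2)/K\ge2/K^2.$$

The maximal correlation of jointly Gaussian vectors equals their first canonical correlation (Janson, 1997, Chapter 10). Under the law given $T=t$,

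$$\mathbb E\{g_1(E_AE_B-E_{A\cap B})g_2\}=\mathbb E\operatorname{Cov}(E_Ag_1,E_Bg_2\mid X_{A\cap B}).$$

By Cauchy–Schwarz, this is at most $(1-K^{-2})\|g_1\|_{2,t}\|g_2\|_{2,t}$.

(b) Let $\phi_{a,v}$ be the $N(a,v)$ density. If $\Delta=r-(r-1)v>0$, completing the square gives

$$\int\phi_{a,v}^r\,\phi_{0,1}^{1-r}=v^{(1-r)/2}\Delta^{-1/2}\exp\Big\{\frac{r(r-1)a^2}{2\Delta}\Big\}. \tag{11}$$

Make an affine change of variables so that $X_A$ given $T=t$ is standard normal and its marginal law is $\bigotimes_jN(a_j,v_j)$. By (2), $1\le v_j\le\kappa_A\le K^2$. The regression of $X_A$ on $T$ has rank at most $q$. The coordinates can therefore be chosen so that at most $q$ pairs $(a_j,v_j)$ differ from $(0,1)$, and $|a_j|\le L$ because $t\in\mathcal T$.

By monotonicity of norms, it suffices to take $r^*=\kappa_A+\eta$. Then $\Delta=(r^*-v_j)/(r^*-1)\ge c$ in each coordinate, and (11) proves the claim.

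(c) For standard normal $Z$ and symmetric $H$, the Hanson–Wright inequality states that

$$|Z'HZ-\operatorname{tr}H|\le L\big(\|H\|_F\sqrt y+\|H\|_{\rm op}\,y\big)$$

with probability at least $1-2e^{-y}$ (Rudelson and Vershynin, 2013). Apply it to the stacked, standardized observations. For symmetric $H$ with $\|H\|_F=1$ and $y\le n'$, it gives $|\operatorname{tr}H(\hat\Sigma_U-\Sigma_U)|\le L\sqrt{y/n'}$ with the same probability. A union bound over a $1/2$-net of such matrices, of size at most $5^{(q+2s)^2}$, proves the claim.

(d) Change variables so that $F_0$ is standard normal and $F_1=\bigotimes_jN(\alpha_j,v_j)$. Then $\sum_j\{\alpha_j^2+(v_j-1)^2\}\le L\omega^2$. Under $F_0$, the log likelihood ratio $\Lambda$ satisfies

$$\mathbb E\Lambda=-\tfrac12\sum_j\Big\{\log v_j+\frac{1+\alpha_j^2}{v_j}-1\Big\}=O(\omega^2),$$

$$\operatorname{Var}\Lambda=\sum_j\Big\{\tfrac12(1-v_j^{-1})^2+\frac{\alpha_j^2}{v_j^2}\Big\}=O(\omega^2).$$

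A quadratic polynomial in Gaussian variables satisfies $\|\Lambda\|_{2k}\le L\|\Lambda\|_2$, with $L$ depending only on $k$ (Janson, 1997, Chapter 5). Thus $\|\Lambda\|_{2k}\le L\omega$.

In the logarithm of (11), the terms linear in $v-1$ cancel. Hence $\|e^\Lambda\|_{2k}\le\exp(L\omega^2)$. The result follows from $|e^\Lambda-1|\le|\Lambda|(1+e^\Lambda)$ and Cauchy–Schwarz. ∎

**Lemma 6.** *Assume (A1) and (A2). Let $U\supseteq C$, $|U|\le2s$, $D=U\setminus I$ and $B\subseteq U$. Treat $\hat\Sigma_U$ as fixed, and suppose $\|\hat\Sigma_U-\Sigma_U\|_F\le\omega\le c$. Define $r$ by*

$$r^*=\max(2,\ \kappa_D+\eta/2,\ \kappa_B+\eta/2).$$

*Then $|\hat\kappa_A-\kappa_A|\le\eta/8$ for all $A\subseteq U$. Moreover, there is a function $\mu^\dagger$ with $|\mu^\dagger-\mu|\le L\omega$ on $\mathcal T$ such that, for every $h\in L^2(\nu)$,*

$$\mathbb E\,\hat\xi_{DB}(h)=\langle h,\mu^\dagger\rangle,\qquad\mathbb E|\hat\xi_{DB}(h)|^r\le L\int|h|^r\nu.$$

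*Proof.* For small $c$, the eigenvalues of $\hat\Sigma_U$ lie in $[1/(2K),2K]$. On such matrices, regression coefficients, conditional covariances and the ratios (2) are Lipschitz in Frobenius norm, with constants depending only on $K$. This proves the claim about $\hat\kappa_A$. Similarly, $f/\hat f=1+O(\omega)$ on $\mathcal T$.

Let $F_t$ and $\hat F_t$ be the true and fitted laws of $X_U$ given $T=t$. Let $Q$ and $\hat Q$ be the true and fitted marginal laws of $X_D$. Fix $k$, to be chosen large in terms of $(K,\eta)$. By Lemma 5(d), each of

$$dF_t/d\hat F_t,\qquad d\hat F_t/dF_t,\qquad d\hat Q/dQ$$

is within $L\omega$ of one in $L^k$ of its denominator.

Write $\hat w=\hat w_{DB}$, and define $r_1$ by $r_1^*=\max(\kappa_D,\kappa_B)+\eta/4$. Apply Lemmas 2, 5(a) and 5(b) to the fitted law, with $2K$ and $\eta/8$ in place of $K$ and $\eta$. They give $\|\hat w\|_{L^{r_1}(\hat F_t)}\le L$.

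The gap $1/r-1/r_1$ is bounded below by a positive constant. Let $1/r_2$ be the midpoint of $1/r$ and $1/r_1$. Hölder's inequality with $dF_t/d\hat F_t$ gives $\|\hat w\|_{r_2,t}\le L$. A second application, with (A2), gives $\|\hat wY\|_{r,t}\le L$. Since $f$ and $\hat f$ are bounded above and below on $\mathcal T$, the moment bound follows.

For the mean, let $g=g(t,\cdot)$ be the function from Lemma 1. Its moments of any fixed order are bounded under $F_t$ by (A2), and under $\hat F_t$ by Cauchy–Schwarz. By (1), Lemma 5(b) and Hölder's inequality,

$$\int g^2\,dQ=\int w_D\,g^2\,dF_t\le L.$$

Consequently,

$$\mathbb E(\hat wY\mid T=t)=\int\hat wg\,dF_t=\int\hat wg\,d\hat F_t+O(\omega)=\int g\,d\hat Q+O(\omega)=\mu(t)+O(\omega).$$

The second equality is Hölder's inequality for $\hat w$, $g$ and $dF_t/d\hat F_t-1$. The third uses (4) and (1) under the fitted law. The fourth uses Cauchy–Schwarz under $Q$ and Lemma 1. Finally, take $\mu^\dagger(t)=\{f(t)/\hat f(t)\}\,\mathbb E(\hat wY\mid T=t)$. ∎

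**Completion of the proof.** Since $2(p+1)^4\le p^6$ for $p\ge3$,

$$(p+1)^{4s}M^2e^{-6\lambda}\le\delta/2. \tag{12}$$

Apply Lemma 5(c) with $x=6\lambda$. With probability at least $1-\delta/2$, we have $\|\hat\Sigma_U-\Sigma_U\|_F\le L\sqrt\tau$ for all $|U|\le2s$. Condition on a training sample with this property. For small $c_0$, Lemma 6 applies and $G\le N$.

There are at most $(p+1)^{4s}M^2$ triples $(D,B,h)$. By Lemmas 4 and 6 and (12), with conditional probability at least $1-\delta/2$, every pair occurring in (10) satisfies

$$|\hat\theta_{DB}-\theta|_\infty\le L\tau^{1/r^*}+L\sqrt\tau\le L_0\tau^{1/r^*},$$

where $r^*$ is as in Lemma 6 and $L_0$ is large enough.

For every $|A|\le2s$,

$$\kappa_A+\eta/2\le\hat\kappa_A+3\eta/4\le\kappa_A+\eta.$$

The first inequality gives $L_0\tau^{1/r^*}\le e_D+e_B$. The second, with $\kappa_D=\kappa_C$, gives $e_D\le L_0\tau^{1/\max(2,\kappa_C+\eta)}$. Lemma 3 now proves (8). ∎

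### Proof of Theorem 2

All candidate estimators are projected onto the unit ball of $L^2(\nu)$. This cannot increase their loss, and bounds it by 2. If a smallness condition used below fails, the claimed upper bound is at least a positive constant, and so holds after enlarging $L$.

**Upper bound in (i).** Divide $\mathcal T$ into $J^q\le n$ equal cubes. Take an orthonormal basis $(h_l)$ of the piecewise polynomials of a fixed degree at least $\lfloor\beta\rfloor$, with each $h_l$ supported in one cube. There are at most $LJ^q$ basis functions, and their span approximates $\mu$ to within $LJ^{-\beta}$.

For a set $A$, estimate $\Sigma_A$ on half the data. On the other half, estimate the $l$th coefficient by the median of means of $\hat\xi_{AA}(h_l)$, using the smallest odd number of blocks exceeding $16\log n$. Call the resulting estimator $\hat\mu_{A,J}$.

Take $A=C$ and $r^*=\kappa':=\max(2,\kappa+\eta)$. By Lemma 5(c), with probability at least $1-1/n$, Lemma 6 applies with $U=D=B=C$ and

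$$\omega=L\{(s^2+\log n)/n\}^{1/2}.$$

Its moment bound also holds for the present $r$, which is no larger than the one in the lemma, because it was derived from $\|\hat wY\|_{r,t}\le L$.

Hölder's inequality gives $(\int|h_l|^r\nu)^{1/r}\le J^{q(1/2-1/r)}$. By Lemma 4, outside an event of probability $L/n$, every estimated coefficient is within

$$LJ^{q(1/2-1/r)}(\log n/n)^{1/\kappa'}$$

of $\langle h_l,\mu^\dagger\rangle$. Sum the squares and apply Bessel's inequality to $\mu^\dagger-\mu$. This gives

$$\big(\mathbb E\|\hat\mu_{C,J}-\mu\|^2\big)^{1/2}\le L\Big\{J^{-\beta}+\Big(\frac{J^q\log n}{n}\Big)^{1/\kappa'}+\Big(\frac{s^2+\log n}{n}\Big)^{1/2}\Big\}.$$

Choose $J=\lfloor n^{1/(\kappa'\beta+q)}\rfloor$ and $\eta$ small in terms of $\zeta$.

**Upper bound in (ii).** Apply Theorem 1 with $N=\lfloor n/2\rfloor$ and $\delta=1/n$. The candidates are all $\hat\mu_{A,J}$ with $|A|\le s$ and $J^q\le n$, fitted on the training part. Then $M\le n(p+1)^s$ and $\lambda\le L(s\log p+\log n)$.

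For small $\eta$, the remainder in (8) is at most $Ln^\zeta b_n$. The exceptional event adds at most $2/\sqrt n$ to the root mean squared error. Since $s/\sqrt n\le b_n$, the bound follows from the preceding part.

**A design for the lower bounds.** Let $T\sim N(0,I_q)$, let $Z_1,\dots,Z_p$ be independent standard normal variables that are independent of $T$, and put

$$X_j=\sqrt{(\kappa-1)/s}\;T_1+Z_j. \tag{13}$$

Every set $C$ of size $s$ has $\kappa_C=\kappa$. For $|U|\le2s$, the linear map from $(T,Z_U)$ to $(T,X_U)$ and its inverse both have norm at most $1+\sqrt{2\kappa}$. Hence (A1) holds with $K\ge6\kappa$.

In both lower bounds, $Y\in\{-1,1\}$ has conditional mean $m$ with $|m|\le1/2$, so (A2) holds. The partition is $(C,C^c,\emptyset)$.

**Lower bound in (i).** Fix any $\Sigma$ satisfying (A1) with $\kappa_C=\kappa$, for example (13). For every $\alpha\in(0,1/2]$, we construct $\psi(x_C)\in[0,1]$ and a cube $\mathcal T_0\subset\mathcal T$ of side $1/2$ such that

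$$\mathbb E\psi=\alpha,\qquad\mathbb E(\psi^2\mid T=t)\le L\alpha^{\bar\kappa}\quad\text{on }\mathcal T_0. \tag{14}$$

If $\kappa\le2$, take $\psi\equiv\alpha$.

If $\kappa>2$, use (2) to choose $V=u'X_C$ with $\operatorname{Var}(V\mid T)=1$ and $\operatorname{Var}V=\kappa$. Write $\mathbb E(V\mid T)=b'T$. Since $\operatorname{Var}(b'T)=\kappa-1>1$, we have $|b|\ge K^{-1/2}$. So there is a corner cube $\mathcal T_0$ on which $b't\le-d$, where $d=1/(2\sqrt K)$.

Let $\psi=1\{V>v\}$, with $v\ge0$ chosen so that $\mathbb E\psi=\alpha$. On $\mathcal T_0$,

$$\mathbb P(V>v\mid T=t)\le e^{-(v+d)^2/2},$$

whereas

$$\alpha\ge\mathbb P(v<V<v+d)\ge\frac{d}{\sqrt{2\pi\kappa}}\,e^{-(v+d)^2/(2\kappa)}.$$

This proves (14).

Divide $\mathcal T_0$ into $J^q$ cubes, where $J=\lceil n^{1/(\bar\kappa\beta+q)}\rceil$. Inside each, place a rescaled copy $\varphi_l$ of a fixed nonzero smooth bump with values in $[0,1/2]$. For $\sigma\in\{0,1\}^{J^q}$, set

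$$m_\sigma(t,x)=\psi(x_C)\sum_l\sigma_l\varphi_l(t),\qquad\text{so that}\qquad\mu_\sigma=\alpha\sum_l\sigma_l\varphi_l.$$

With $\alpha=cJ^{-\beta}$, every $\mu_\sigma$ lies in the Hölder ball.

Changing one coordinate of $\sigma$ changes $\mu_\sigma$ by $c\alpha^2J^{-q}$ in squared norm. By (14), the corresponding one-observation $\chi^2$ divergence is at most

$$\tfrac43\,\mathbb E(\psi^2\varphi_l^2)\le L\alpha^{\bar\kappa}J^{-q}\le L/n.$$

The $n$-observation divergence is therefore bounded. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that any estimator of $\sigma$ has worst-case expected Hamming error at least $cJ^q$. The bumps are orthogonal, so the minimax mean squared error is at least $c\alpha^2\ge ca_n^2$.

**Lower bound in (ii).** Since $R_n\ge R_n^{\rm or}$, it remains to prove $R_n\ge cb_n$. Use the design (13), and write $x_n=s\log p/n\le1$. For $|C|=s$, define

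$$V_C(t,x)=s^{-1/2}\sum_{j\in C}x_j-\sqrt{\kappa-1}\;t_1,\qquad m_C=\psi(V_C),$$

where now $\psi(z)=\alpha\operatorname{sign}(z)1\{|z|>v\}$. For a small constant $\alpha_0\le1/4$, choose the parameters as follows:

- If $\kappa\le2$, take $v=0$ and $\alpha=\alpha_0\sqrt{x_n}$.
- If $\kappa>2$, take $e^{-v^2/2}=x_n$ and $\alpha=\alpha_0$.

In both cases, a standard normal $Z$ satisfies $\mathbb E\psi(Z)=0$ and $\mathbb E\psi(Z)^2\le\alpha_0^2x_n$.

For fixed $t$, the variable $V_C(t,X)$ has law $N(-\sqrt{\kappa-1}\,t_1,\kappa)$. All the $m_C$ therefore have the same effect function,

$$\mu_1(t)=\mathbb E\,\psi\big(\sqrt\kappa Z-\sqrt{\kappa-1}\,t_1\big).$$

This is a Gaussian convolution of a function bounded by $\alpha_0$, so it lies in the Hölder ball when $\alpha_0$ is small. For $|t_1|\ge1/2$,

$$|\mu_1(t)|=\alpha\,\mathbb P\big(|\sqrt\kappa Z-v|\le\sqrt{\kappa-1}\,|t_1|\big)\ge c\,\alpha\,e^{-v^2/(2\kappa)}.$$

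The inequality follows by pairing the density at $v+u$ and $v-u$ and using $\cosh(uv/\kappa)\ge1$. Thus $\|\mu_1\|\ge cb_n$.

Compare the sample law under $m=0$ with the uniform mixture of the sample laws under the $m_C$. One observation has likelihood ratio $1+Ym_C$. With $C$ and $C'$ independent and uniform,

$$1+\chi^2=\mathbb E_{C,C'}\{1+\mathbb E(m_Cm_{C'})\}^n.$$

At the observed treatment, $V_C(T,X)=s^{-1/2}\sum_{j\in C}Z_j$. So $V_C$ and $V_{C'}$ are standard normal with correlation $|C\cap C'|/s$. The Gaussian maximal correlation theorem gives

$$\mathbb E(m_Cm_{C'})\le\alpha_0^2\,x_n\,|C\cap C'|/s.$$

A hypergeometric variable has no larger exponential moments than the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Therefore

$$1+\chi^2\le\mathbb E\,p^{\alpha_0^2|C\cap C'|}\le\exp\Big\{\frac{s^2}{p}\big(p^{\alpha_0^2}-1\big)\Big\}\le\exp\Big\{\alpha_0^2\frac{(\log p)^3}{\sqrt p}\Big\}\le e^{11/16}<2.$$

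The total variation distance is thus at most $1/2$, and every test has an error probability of at least $1/4$ under one of the two laws. Consider the test that reports whichever of $0$ and $\mu_1$ is nearer to a given estimator. It shows that $R_n\ge\|\mu_1\|/4\ge cb_n$. ∎

### Proof of Theorem 3

Note that $a_n=n^{-(1-\gamma_0)/\bar\kappa}$ and $b_n=n^{-(1-\gamma)/\bar\kappa+o(1)}$. Also $s/\sqrt n=o(a_n)$. Part (ii) follows from Theorem 2, since $\zeta$ there is arbitrary.

For part (i), take any $|A|\le s$. Choose an $n$-observation estimator whose maximal risk over $\mathcal F(A,A^c,\emptyset)$ is at most $(1+1/n)R_n^{\rm or}$. Apply it to the training data after replacing all covariates outside $A$ by independent standard normal variables. Project the result onto the unit ball, and average over the artificial variables. Call this candidate $\hat\mu_A$.

Suppose the true law lies in $\mathcal F(C,I,P)$. By Lemma 1 with $U=C$, the modified data for $A=C$ have a law in $\mathcal F(C,C^c,\emptyset)$ with the same effect function. Projection and averaging cannot increase the risk, so

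$$\big(\mathbb E\|\hat\mu_C-\mu\|^2\big)^{1/2}\le(1+1/n)R_n^{\rm or}.$$

Fix $0<\zeta<\gamma_0-\gamma$. Apply Theorem 1 to these candidates, with $N=\lceil n^{1-\zeta}\rceil$ further observations and $\delta=1/n$. Then $\tau=n^{\gamma+\zeta-1+o(1)}\to0$. By Minkowski's inequality,

$$R_{n+N}\le(1+1/n)R_n^{\rm or}+24L_0\,\tau^{1/\max(2,\kappa+\eta)}+2n^{-1/2}.$$

Because $1-\gamma-\zeta>1-\gamma_0$, a small fixed $\eta$ makes the last two terms $o(a_n)$. Theorem 2 gives $R_n^{\rm or}\ge ca_n$, which completes the proof. ∎

### Proof of Theorem 4

Condition on the training part. Let $U\supseteq C$ with $|U|\le2s$, and let $D=U\setminus I$ and $B\subseteq U$. Lemma 1, (4) and (1) give $\mathbb E(w_{DB}Y\mid T=t)=\mu(t)$. Hence $\mathbb E\,\xi_{DB}(h)=\theta(h)$.

Choose exponents $r_D$ and $r_B$ that attain the infima defining $\pi_D$ and $\pi_B$ to within a factor of two. Split $\xi_{DB}(h)$ according to $w_{DB}=u_{DB}+u_{BD}$. By Lemma 2, the bounds on $f$ and $\mathbb E(Y^2\mid T,X)$, and $\|h\|=1$, the first part has $L^{r_D}$ norm at most

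$$L\,r_D^*\operatorname*{ess\,sup}_t\|w_D\|_{r_D,t}.$$

The second part satisfies the same bound with $B$ in place of $D$.

By Lemma 4 and (12), with probability at least $1-\delta$, all these pairs satisfy $|\hat\theta_{DB}-\theta|_\infty\le L_0(\pi_D+\pi_B)$. Lemma 1 gives $\pi_D=\pi_C$, so Lemma 3 applies with $\varepsilon=L_0\pi_C$. ∎
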